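# Conditional small ball probabilities for Gaussian functional stationary ergodic data: Sharp conditions and kernel regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G08, 60G15; secondary 62M10, 62R10.

**Keywords:** Asymptotic normality; Canonical correlations; Ergodic processes; Functional dependent data; Regression estimation; Small ball probability.

## Abstract

Kernel regression for functional stationary ergodic data rests on the hypothesis that the conditional probability of a small ball, given the past, is asymptotically proportional to its unconditional probability. We determine when this is true for Gaussian sequences in an infinite dimensional separable Banach space. The answer depends only on the canonical correlations $\rho_j$ between present and past, and not on the norm. At points of the Cameron–Martin space, the ratio of the two probabilities has a positive limit in $L^1$ if and only if $\rho_1<1$ and $\sum\rho_j^4<\infty$. For a center drawn from the marginal law, the exponent 4 is replaced by 2. Otherwise the ratio tends to zero in probability. For Hilbert norms and responses without feedback, the same conditions characterize the almost sure factorization assumed by Laib and Louani. Under the usual assumptions on the errors, they yield the asymptotic normality of the Nadaraya–Watson estimator without mixing. Under any bound on the $\rho_j$ for which the relevant series diverges, ergodicity no longer guarantees that the ball receives its expected number of observations.

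## 1. Introduction

Kernel methods for the regression of a real response on a functional variable have been studied at length for independent and for strongly mixing data; see [9,8,22] and the references given there. As no Lebesgue measure is available in infinite dimension, the usual hypotheses on densities are replaced by hypotheses on the probabilities of small balls.

Let $(X_i,Y_i)$ be a stationary sequence, where $Y_i$ is real and $X_i$ takes its values in a normed space $\mathcal E$. The Nadaraya–Watson estimator of $r(x)=\mathbb E(Y_1\mid X_1=x)$, with kernel $K$ and bandwidth $h=h_n\to0$, is

$$
\hat r_n(x)=\frac{\sum_{i=1}^nY_i\Delta_i}{\sum_{i=1}^n\Delta_i},\qquad \Delta_i=K\Big(\frac{\|X_i-x\|}{h}\Big). \tag{1.1}
$$

Laib and Louani [14] proved its asymptotic normality for ergodic data. In place of mixing they use their hypothesis (A2), according to which, as $u\to0$,

$$
\mathbb P(\|X_i-x\|\le u)\sim\phi(u)f_1(x),\qquad 
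\mathbb P(\|X_i-x\|\le u\mid\text{past})=\phi(u)f_{i,1}(x)+o(\phi(u)), \tag{1.2}
$$

where the averages of the random factors $f_{i,1}(x)$ converge to $f_1(x)>0$. This hypothesis has become standard; see for instance [15,12,18]. In the examples of [14], it is checked for semi-metrics that see only finitely many coordinates, and it then comes from a conditional density. We know of no criterion for an infinite dimensional norm. It is therefore natural to ask which Gaussian functional time series satisfy (1.2).

Marginal small ball hypotheses have been examined before. Azaïs and Fort [1] showed that another common one forces the dimension to be finite, and representations in Hilbert spaces are given in [20,3]. For the conditional probability, the closest tools are the Onsager–Machlup formula [2, Section 4.7] and the comparison theorems of [16,10]. The former requires the predictor of $X_i$ to lie in the Cameron–Martin space, as it does in the Gaussian autoregressions of [21]. The latter require, in our situation, a summable relative perturbation of the eigenvalues. Beyond the trace class, ratios of small ball probabilities with fixed centers may degenerate [23]. Randomly centered balls were studied by Dereich and Lifshits [7], but on the logarithmic scale, which is too coarse for (1.2).

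We show that there are two thresholds, both expressed through the canonical correlations $\rho_j$ between present and past. Assume $\rho_1<1$, which is necessary. At points of the Cameron–Martin space, the factorization holds in $L^1$ exactly when $\sum\rho_j^4<\infty$. This is the condition under which an observation and its innovation have equivalent laws. At a center drawn from the marginal law, it holds exactly when $\sum\rho_j^2<\infty$. Between the two thresholds the predictor is almost surely outside the Cameron–Martin space and the conditional law is singular with respect to the marginal one, yet the ratio has a positive limit at every Cameron–Martin point.

For Hilbert norms we also prove almost sure convergence. We then obtain the asymptotic normality of (1.1) for the corresponding Gaussian designs, including non-mixing ones with the uniform norm. Finally, we show that neither threshold can be relaxed if nothing beyond ergodicity is assumed.

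The main tool is an inequality valid for every closed convex set (Proposition 1). Its proof applies a Poincaré inequality to a gradient, an idea familiar from second order Poincaré inequalities [5]. The almost sure statements use exponential tilting, as in [17], and the bisection argument of Móricz [24]. The passage to the estimator follows the martingale method of [14].

## 2. Main results

### 2.1. Notations and hypotheses

Throughout, $\mathcal E$ is an infinite dimensional separable Banach space and $(X_i,Y_i)_{i\in\mathbb Z}$ is stationary. The sequence $(X_i)$ is centered, Gaussian and ergodic, and its marginal law $\mu$ has support $\mathcal E$. (The support is always a closed subspace, to which one may restrict.) Let $B(x,u)$ be the closed ball, and set

$$
F_x(u)=\mu(B(x,u)),\qquad N_n(x,u)=\sum_{i=1}^n\mathbf 1\{X_i\in B(x,u)\}.
$$

We use the $\sigma$-fields $\mathcal P_i=\sigma(X_k,\,k\le i)$, $\mathcal F_i=\sigma((X_k,Y_k),\,1\le k\le i)$ and $\mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1})$.

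Let $\mathbb L_0$ be the closure in $L^2(\mathbb P)$ of $\{\ell(X_0):\ell\in\mathcal E^*\}$. Each $g\in\mathbb L_0$ is a measurable linear functional of $X_0$, so $g(x)$ is defined for $\mu$-almost every $x$. The Cameron–Martin space $\mathcal H$ consists of the points $x=\mathbb E(\hat xX_0)$ with $\hat x\in\mathbb L_0$. For these points we put $|x|_{\mathcal H}=\|\hat x\|_2$ and $g(x)=\mathbb E(g\hat x)$. The space $\mathcal H$ is dense in $\mathcal E$, and $\mu(\mathcal H)=0$.

Fix a lag $m\ge1$. Let $\mathbb L_{-m}$ be the closed span of the $\ell(X_i)$, $i\le-m$, and define $T:\mathbb L_{-m}\to\mathbb L_0$ by $T\xi=\mathbb E(\xi\mid X_0)$. The canonical correlations at lag $m$ are

$$
\rho_j=\sup_{V\subset\mathbb L_{-m},\ \dim V=j}\ \ \min_{\xi\in V,\ \|\xi\|_2=1}\|T\xi\|_2,\qquad j\ge1 .
$$

Our two conditions on the dependence are the following.

**(C4)** $\rho_1<1$ and $\sum_j\rho_j^4<\infty$.

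**(C2)** $\rho_1<1$ and $\sum_j\rho_j^2<\infty$.

The quantity to be studied is

$$
Z(x,u)=\frac{\mathbb P(X_0\in B(x,u)\mid\mathcal P_{-m})}{F_x(u)}. \tag{2.1}
$$

Under (C4) the operator $T$ is compact. There are then orthonormal systems $(\xi_j)$ in $\mathbb L_{-m}$ and $(\eta_j)$ in $\mathbb L_0$, indexed by the $j$ with $\rho_j>0$, such that $T\xi_j=\rho_j\eta_j$ and $T$ vanishes on the orthogonal complement of the $\xi_j$. For $b\in\ell^2$, set

$$
z_b=\prod_j\frac1{\sqrt{1-\rho_j^2}}\exp\Big(\frac{\xi_j^2}2-\frac{(\xi_j-b_j)^2}{2(1-\rho_j^2)}\Big). \tag{2.2}
$$

By Kakutani's theorem, the product converges almost surely and in $L^1$ to a positive variable of mean one. We write $z(x)$ for $z_b$ with $b_j=\rho_j\eta_j(x)$. This makes sense for every $x\in\mathcal H$ and, under (C2), for $\mu$-almost every $x$.

The conditions below are numbered after their counterparts in [14]. In (A2) we write $Z_i(u)=\mathbb P(X_i\in B(x,u)\mid\mathcal F_{i-1})/F_x(u)$.

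**(A1)** $K$ vanishes outside $[0,1]$, is continuous and nonincreasing on $[0,1]$, and $K(1)>0$.

**(A2)** Almost surely:

- (a) for each $i\ge1$, $Z_i(u)$ has a finite limit $z_i$ as $u\to0$;
- (b) $n^{-1}\sum_{i=1}^n|Z_i(u)-z_i|^j\to0$ as $n\to\infty$ and $u\to0$, for $j=1,2$;
- (c) $n^{-1}\sum_{i=1}^nz_i\to1$, and $n^{-1}\sum_{i=1}^nz_i^2$ has a finite limit.

**(A3)** The errors $e_i=Y_i-r(X_i)$ satisfy $\mathbb E(e_i\mid\mathcal G_{i-1})=0$ and $\mathbb E(e_i^2\mid\mathcal G_{i-1})=W_2(X_i)$.

**(A4)** The functions $r$ and $W_2$ are continuous at $x$, and $W_2(x)>0$. For some $\delta\in(0,2]$, the function $\mathbb E(|e_1|^{2+\delta}\mid X_1=\cdot\,)$ is bounded near $x$.

**Discussion of the hypotheses.** Condition (A2) is never assumed here; it is the property that we characterize. It expresses items (i)–(iii) of the hypothesis of [14] at a point where $f_1(x)>0$, with $z_i=f_{i,1}(x)/f_1(x)$. We leave the second limit in (c) unspecified, since only its finiteness is used in [14]. The fourth item of that hypothesis concerns the marginal law alone and is not needed below.

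Let $M=\mathbb E(X_0\mid\mathcal P_{-m})$ be the predictor. The covariance form of the innovation $X_0-M$ is given by $I-TT^*$ on $\mathbb L_0$. By the Feldman–Hájek theorem, (C4) therefore means that $X_0$ and $X_0-M$ have equivalent laws.

The mutual information between $X_0$ and $\mathcal P_{-m}$ is $-\frac12\sum\log(1-\rho_j^2)$, see [11], so (C2) means that it is finite. Under (C4) we have $|M|_{\mathcal H}^2=\sum\rho_j^2\xi_j^2$. Hence $M\in\mathcal H$ with probability one if (C2) holds, and with probability zero otherwise.

We say that there is *no feedback* if $X_i$ is conditionally independent of $(Y_1,\dots,Y_{i-1})$ given $(X_1,\dots,X_{i-1})$, for all $i\ge2$. This is so when $Y_i=r(X_i)+\sigma(X_i)e_i'$ with $(e_i')$ independent of $(X_i)$. This property is used only in Theorem 2(ii).

**Example 1.** In a Hilbert space, let $X_i=AX_{i-1}+\epsilon_i$ with independent Gaussian innovations, and assume no feedback. Suppose that $A$ is diagonal in an eigenbasis of the innovation covariance, with eigenvalues $\frac12j^{-a}$, $a\ge0$. Then $\rho_j=(\frac12j^{-a})^m$. With a projection semi-metric, the factorization holds for every $a$ [14, Example 2]. With the norm, Theorem 2 gives three regimes:

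- for $a>1/2$, (A2) holds on $\mathcal H$ and $\mu$-almost everywhere;
- for $1/4<a\le1/2$, it holds on $\mathcal H$ but fails $\mu$-almost everywhere;
- for $a\le1/4$, it holds nowhere.

**Example 2.** Suppose that $X_i(t)=\zeta(i+t)$, $0\le t\le1$, where $\zeta$ is a stationary Gaussian process with continuous paths. Use the uniform or the $L^2$ norm. The variable $\zeta(0)$ lies in both $\mathbb L_0$ and $\mathbb L_{-1}$, so $\rho_1=1$ at lag one and (A2) holds nowhere. This is one reason for allowing other lags. For the Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, we have $\rho_1=e^{-1}$ and $\rho_2=0$ at lag two, and Theorem 3 applies.

**Example 3.** Let $X_i=\mathsf B_i+\mathsf S_i$, where the $\mathsf B_i$ are independent Brownian motions on $[0,1]$. The Gaussian sequence $(\mathsf S_i)$ is independent of them and satisfies

$$
\mathbb E\,\mathsf S_i(t)\mathsf S_k(t')=c(i-k)R_\alpha(t,t').
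$$

Here $R_\alpha$ is the covariance of fractional Brownian motion with index $\alpha\in(0,1)$, and $c$ is a correlation function whose spectral measure is singular and has no atoms.

The absence of atoms makes $(X_i)$ ergodic. The singular part of a stationary sequence belongs to its remote past, so $M=\mathsf S_0$ at every lag and $(X_i)$ is not strongly mixing. By Cheridito's theorem [6], the law of $\mathsf B_0+\mathsf S_0$ is equivalent to Wiener measure if and only if $\alpha>3/4$. Thus (C4) holds exactly for these $\alpha$. The space $\mathcal H$ then consists of the absolutely continuous $x$ with $x(0)=0$ and $\int x'^2<\infty$, and (C2) fails because $\mathsf S_0\notin\mathcal H$. Theorem 3 applies at every $x\in\mathcal H$, for instance with the uniform norm.

### 2.2. Factorization of the conditional probabilities

The first result compares the conditional probability of any closed convex set with the product (2.2).

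**Proposition 1.** *Assume (C4). Let $A\subset\mathcal E$ be closed and convex with $\mu(A)>0$, and put $b_j=\rho_j\,\mathbb E(\eta_j\mid X_0\in A)$. Then $b\in\ell^2$ and*

$$
\Big\|\frac{\mathbb P(X_0\in A\mid\mathcal P_{-m})}{\mu(A)}-z_b\Big\|_1^2\le\sum_j\frac{\rho_j^4}{(1-\rho_j^2)^3}\operatorname{Var}(\eta_j\mid X_0\in A). \tag{2.3}
$$

**Theorem 1.** *Fix a lag $m$ and let $u\to0$.*

*(i) If (C4) fails, then $\sup_{x\in\mathcal E}\mathbb E\min(Z(x,u),1)\to0$.*

*(ii) If (C4) holds, then $Z(x,u)\to z(x)$ in $L^1$ for every $x\in\mathcal H$.*

*(iii) If (C2) holds, then $\int\mathbb E|Z(x,u)-z(x)|\,\mu(dx)\to0$. If (C2) fails, then $\int\mathbb E\min(Z(x,u),1)\,\mu(dx)\to0$.*

*(iv) Let $\mathcal E$ be a Hilbert space. For every $x\in\mathcal H$ under (C4), and for $\mu$-almost every $x$ under (C2), we have $Z(x,u)\to z(x)$ almost surely, and $\sup_{u>0}Z(x,u)$ has moments of all orders.*

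The next theorem treats (A2) itself, which involves the finite past and the responses.

**Theorem 2.** *Take $m=1$.*

*(i) If (C4) fails, then (A2) holds at no point. If (C2) fails, then (A2) fails at $\mu$-almost every point.*

*(ii) Suppose that $\mathcal E$ is a Hilbert space and that there is no feedback. Then (A2) holds at a given $x\in\mathcal H$ if and only if (C4) holds. It holds at $\mu$-almost every $x$ if and only if (C2) holds.*

**Remark 1.** Under (C4) and for $x\in\mathcal H$, maximizing each factor of (2.2) shows that the essential supremum of $z(x)$ is $\prod_j(1-\rho_j^2)^{-1/2}e^{\eta_j(x)^2/2}$. If one requires the limit to be bounded by a constant, the criterion on $\mathcal H$ thus becomes (C2).

**Remark 2.** For a Gaussian Markov design, (A2) at a single point implies geometric absolute regularity. Indeed, (C4) then holds at lag one. By the Markov property, the operator at lag $m\ge2$ is a product of $m$ shifted one-step projections. In terms of the lag one correlations, its norm is at most $\rho_1^m$ and its squared Hilbert–Schmidt norm is at most $\rho_1^{2m-4}\sum\rho_j^4$. The mutual information between $\mathcal P_{-m}$ and $(X_i)_{i\ge0}$ therefore decreases geometrically, and Pinsker's inequality gives the claim. Among Gaussian designs, (A2) goes beyond mixing only for non-Markov sequences, such as that of Example 3.

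### 2.3. Asymptotic normality

Put $\bar r_n(x)=\sum_ir(X_i)\Delta_i/\sum_i\Delta_i$. In the following theorem the lag is arbitrary and feedback is allowed.

**Theorem 3.** *Assume (A1), (A3), (A4), $h\to0$ and $nF_x(h)\to\infty$. Suppose that, for some lag $m$, one of the following holds:*

*(a) (C4) is satisfied and $x\in\mathcal H$;*

*(b) (C2) is satisfied, $\mathcal E$ is a Hilbert space, and $x$ lies outside the null set of Theorem 1(iv).*

*Then*

$$
\mathbb E\Big|\frac{N_n(x,h)}{nF_x(h)}-1\Big|\to0,\qquad 
\frac{\sqrt n\,\mathbb E\Delta_1}{\sqrt{\mathbb E\Delta_1^2}}\big(\hat r_n(x)-\bar r_n(x)\big)\xrightarrow{d}\mathcal N(0,W_2(x)). \tag{2.4}
$$

*For an arbitrary norm, suppose instead that (C2) holds at some lag, that $h$ does not depend on $x$, and that (A4) and $nF_x(h)\to\infty$ hold for $\mu$-almost every $x$. Then the expectation and the Kolmogorov distance corresponding to (2.4) tend to zero in $\mu$-measure.*

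By (A1), the normalization in (2.4) is of the order of $\sqrt{nF_x(h)}$. To remove the unknown quantities, set $W_{2,n}=\sum_i(Y_i-\hat r_n(x))^2\Delta_i/\sum_i\Delta_i$.

**Corollary 1.** *In case (a) or (b) of Theorem 3, suppose also that $|r(x')-r(x)|\le c\|x'-x\|^\beta$ near $x$ and that $nF_x(h)h^{2\beta}\to0$. Then*

$$
\frac{\sum_i\Delta_i}{\sqrt{W_{2,n}\sum_i\Delta_i^2}}\,\big(\hat r_n(x)-r(x)\big)\xrightarrow{d}\mathcal N(0,1).
$$

The exponents 4 and 2 in Theorem 3 are optimal, for every norm and every marginal law.

**Theorem 4.** *Let $\mu$ be any centered Gaussian law with support $\mathcal E$. Let $(\varrho_j)$ be a nonincreasing sequence in $[0,1)$, and let $h_n\to0$.*

*(i) If $\sum\varrho_j^4=\infty$, there is a stationary ergodic Gaussian sequence with marginal law $\mu$, and with $\rho_j\le\varrho_j$ for all $j$ and all lags, such that*

$$
\sup_{x\in\mathcal E}\ \sup_{0<u\le h_n}\mathbb E\min\Big(\frac{N_n(x,u)}{nF_x(u)},1\Big)\to0. \tag{2.5}
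$$

*(ii) If $\sum\varrho_j^2=\infty$, there is such a sequence for which*

$$
\int\mathbb E\min\Big(\frac{N_n(x,h_n)}{nF_x(h_n)},1\Big)\mu(dx)\to0 .
$$

**Corollary 2.** *Take the design of Theorem 4(i) and a kernel satisfying (A1). Let the $Y_i$ be independent standard normal variables, independent of the design. Then, for all $x$ and $t>0$,*

$$
\mathbb P\big(N_n(x,h_n)>0,\ \sqrt{nF_x(h_n)}\,|\hat r_n(x)-r(x)|\le t\big)\to0 .
$$

*If $nF_x(h_n)\to\infty$, there are also bandwidths $u_n\le h_n$ such that $nF_x(u_n)\to\infty$ and $\mathbb P(N_n(x,u_n)=0)\to1$.*

**Remark 3.** Theorem 4 concerns classes of designs. It does not say that normality fails for each design violating (C4) at a given lag. In Example 1, for instance, Theorem 3 covers every $a>0$ by taking $m$ large. We also make no claim about almost sure convergence of (2.1) for norms that are not Hilbertian.

## 3. Proofs

Write $X=X_0$ and $\mathcal P=\mathcal P_{-m}$. Let $\vartheta$ be the shift and $|\cdot|$ the Euclidean norm. The standard Gaussian results that we use may be found in [2]. They are log-concavity, the Cameron–Martin formula, hypercontractivity, and the Anderson, Poincaré and logarithmic Sobolev inequalities. For $g\in\mathbb L_0$, set

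$$
\bar g(x,u)=\mathbb E(g\mid X\in B(x,u)),\qquad v_u(g)=\sup_{x\in\mathcal E}\operatorname{Var}(g\mid X\in B(x,u)).
$$

Lemmas 1 and 2 control these conditional moments. Lemma 3 is the source of all the negative statements. Lemmas 4 and 5 give the almost sure convergence in Hilbert spaces.

**Lemma 1.** *Let $(G,X')$ be Gaussian in $\mathbb R^J\times\mathcal E$, not necessarily centered, and let $G$ have an invertible covariance matrix $\Gamma$. If $A$ is closed and convex and $\mathbb P(X'\in A)>0$, then, for every Lipschitz function $F$ of class $C^1$,*

$$
\operatorname{Var}(F(G)\mid X'\in A)\le\mathbb E\big(\langle\Gamma\nabla F(G),\nabla F(G)\rangle\mid X'\in A\big).
$$

**Proof of Lemma 1.** Write $X'=LG+X''$, with $L$ linear and $X''$ Gaussian and independent of $G$. The conditional law of $G$ has, with respect to its unconditional law, a density proportional to $\mathbb P(X''\in A-Ly)$. This function of $y$ is log-concave. The claim is the Brascamp–Lieb inequality [4] for such a law. □

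**Lemma 2.** *Let $g\in\mathbb L_0$ and $u\to0$.*

*(i) We have $v_u(g)\le\|g\|_2^2$ and $v_u(g)\to0$.*

*(ii) For $x\in\mathcal H$, we have $|\bar g(x,u)|\le\|g\|_2|x|_{\mathcal H}$ and $\bar g(x,u)\to g(x)$.*

*(iii) We have $\|\bar g(\cdot,u)\|_{L^2(\mu)}\le\|g\|_2$, and $\bar g(\cdot,u)\to g$ in $L^2(\mu)$.*

**Proof of Lemma 2.** The bound in (i) is a case of Lemma 1. It implies

$$
v_u(g)^{1/2}\le u\|\ell\|+\|g-\ell(X)\|_2,\qquad \ell\in\mathcal E^*,
$$

which gives the limit.

For $x\in\mathcal E$ and $k\in\mathcal H$, the Cameron–Martin formula yields

$$
\bar g(x+tk,u)=t\,\mathbb E(g\hat k)+\frac{\mathbb E(ge^{-t\hat k}\mid X\in B(x,u))}{\mathbb E(e^{-t\hat k}\mid X\in B(x,u))}.
$$

The derivative at $t=0$ is $\mathbb E(g\hat k)-\operatorname{Cov}(g,\hat k\mid X\in B(x,u))$. By (i), this symmetric bilinear form lies between zero and the inner product of $\mathbb L_0$. Its modulus is thus at most $\|g\|_2|k|_{\mathcal H}$. As $x$ is arbitrary, the Borel function $\bar g(\cdot,u)$ is $\|g\|_2$-Lipschitz along $\mathcal H$.

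This function is also odd. The bound in (ii) follows at once, and the bound in (iii) follows from the Gaussian Poincaré inequality. When $g=\ell(X)$, we have $|\bar g(x,u)-\ell(x)|\le u\|\ell\|$. Both limits extend to all $g$ by density and the bounds just proved. □

Call $\xi=(\xi_1,\dots,\xi_J)$ a *canonical system* if it is a standard normal vector, jointly Gaussian with $X$, such that $\mathbb E(\xi_j\mid X)=\tau_j\eta_j$ with $\tau_j\in[0,1]$ and $(\eta_j)$ orthonormal in $\mathbb L_0$. Put $s_p=\sum_j\tau_j^p$.

**Lemma 3.** *Let $\xi$ be a canonical system and $\varepsilon\in(0,1]$.*

*(i) Suppose that $s_4>18/\varepsilon$ or that $\max_j\tau_j^2>1-\varepsilon^3/4$. Then there are $\gamma,u_0>0$ such that, for all $u\le u_0$ and all $x\in\mathcal E$, some closed set $S\subset\mathbb R^J$ satisfies*

$$
\mathbb P(\xi\notin S\mid X\in B(x,u))\le\varepsilon,\qquad \mathbb P(\operatorname{dist}(\xi,S)\le\gamma)\le\varepsilon. \tag{3.1}
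$$

*(ii) If $s_2>64/\varepsilon$, the same holds, for each $u\le u_0$, at all $x$ outside a set of $\mu$-measure at most $\varepsilon$.*

**Proof of Lemma 3.** Put $b_j=\tau_j\bar\eta_j(x,u)$ and decompose $\xi-b=\xi'+\xi''$, where $\xi_j'=\tau_j(\eta_j-\bar\eta_j(x,u))$. The vector $\xi''$ is independent of $X$, and its coordinates are independent $\mathcal N(0,1-\tau_j^2)$ variables. By Lemma 2(i),

$$
\sup_x\mathbb E\big(|\xi'|^2\mid X\in B(x,u)\big)\to0\qquad\text{as }u\to0. \tag{3.2}
$$

Suppose first that $s_4>18/\varepsilon$. Let $\|y\|_*^2=\sum\tau_j^2y_j^2\le|y|^2$, and set

$$
t_1=(s_2-\tfrac23s_4)^{1/2},\quad t_2=(s_2-\tfrac13s_4)^{1/2},\quad\gamma=\tfrac12(t_2-t_1),\quad S=\{y:\|y-b\|_*\le t_1+\gamma\}.
$$

The variables $\|\xi''\|_*^2$ and $\|\xi\|_*^2$ have means $s_2-s_4$ and $s_2$, and variances at most $2s_4$. Chebyshev's inequality gives $\mathbb P(\|\xi''\|_*>t_1)\le18/s_4<\varepsilon$. With (3.2), this proves the first part of (3.1) for small $u$. By the inequalities of Anderson and Chebyshev,

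$$
\mathbb P(\operatorname{dist}(\xi,S)\le\gamma)\le\mathbb P(\|\xi-b\|_*\le t_2)\le\mathbb P(\|\xi\|_*\le t_2)\le18/s_4<\varepsilon .
$$

Suppose next that $1-\tau_j^2<\varepsilon^3/4$ for some $j$. Take $\gamma=\varepsilon/2$ and $S=\{y:|y_j-b_j|\le\varepsilon/2\}$. The two probabilities in (3.1) are at most $4\varepsilon^{-2}(1-\tau_j^2+v_u(\eta_j))$ and $2\varepsilon/\sqrt{2\pi}$. This completes (i).

For (ii), Lemma 2(iii) shows that $|b|^2\to\sum\tau_j^2\eta_j(x)^2$ in $\mu$-measure. The limit exceeds $s_2/2$ outside a set of measure at most $8/s_2$. For small $u$, we thus have $|b|^2\ge s_2/4$ outside a set of measure at most $\varepsilon$. At such a point $x$, take

$$
S=\{y:\langle y,b\rangle\ge|b|^2/2\},\qquad\gamma=\sqrt{s_2}/8\le|b|/4 .
$$

The variable $\langle\xi,b\rangle/|b|$ is standard normal. Given $X\in B(x,u)$, it has mean $|b|$ and, by Lemma 1, variance at most one. Both probabilities in (3.1) are therefore at most $16/|b|^2\le64/s_2<\varepsilon$. □

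In the next two lemmas $\mathcal E$ is a Hilbert space, and

$$
V=\tfrac12\|X-x\|^2,\qquad L_s=\frac{\mathbb E(e^{-sV}\mid\mathcal P)}{\mathbb Ee^{-sV}},\qquad s>0 .
$$

Both lemmas are asserted for every $x\in\mathcal H$ under (C4), and for $\mu$-almost every $x$ under (C2).

**Lemma 4.** *As $s\to\infty$, $L_s$ converges almost surely to a limit $L_\infty\in(0,\infty)$. Moreover, $\sup_sL_s$ has moments of all orders.*

**Proof of Lemma 4.** Let $C$ and $C_0$ be the covariance operators of $X$ and $X-M$. Then $(1-\rho_1^2)C\le C_0\le C$. Let $(\psi_k)$ be an orthonormal eigenbasis of $C_0$, with eigenvalues $\lambda_k\downarrow0$. Define

$$
U_k=\frac{\langle M,\psi_k\rangle}{\sqrt{\lambda_k}},\qquad y_k=\frac{\langle x,\psi_k\rangle}{\sqrt{\lambda_k}},\qquad\Sigma_{kl}=\mathbb E\,U_kU_l .
$$

The operator $Q:\ell^2\to\mathbb L_0$ given by $Qa=\sum a_k\lambda_k^{-1/2}\langle X,\psi_k\rangle$ satisfies $\|Q\|^2\le(1-\rho_1^2)^{-1}$, and $\Sigma=Q^*TT^*Q$. Hence $\Sigma$ is Hilbert–Schmidt under (C4) and of trace class under (C2). If $x\in\mathcal H$, then $y=Q^*\hat x\in\ell^2$. Put $S_0=0$ and

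$$
S_k=\sum_{l\le k}\Big(y_lU_l-\tfrac12(U_l^2-\Sigma_{ll})\Big).
$$

In the first case of the statement, let $c_k=\|\Sigma\|y_k^2+\sum_l\Sigma_{kl}^2$. In the second case, regard $x$ for the moment as an independent variable of law $\mu$, and let $c_k=\|Q\|^2\Sigma_{kk}+\sum_l\Sigma_{kl}^2$. In both cases $\sum c_k<\infty$ and

$$
\mathbb E(S_b-S_a)^2\le c(a,b):=\sum_{a<k\le b}c_k .
$$

Since $S_b-S_a$ is a Gaussian polynomial of degree at most two, hypercontractivity gives $\|S_b-S_a\|_q\le q\,c(a,b)^{1/2}$ for $q\ge4$. We claim that $R_{a,b}=\max_{a\le k\le b}|S_k-S_a|$ satisfies

$$
\|R_{a,b}\|_q\le7q\,c(a,b)^{1/2},\qquad q\ge4. \tag{3.3}
$$

Argue by induction on $b-a$. Choose $l\in(a,b]$ such that $c(a,l-1)$ and $c(l,b)$ are both at most $c(a,b)/2$. Then

$$
R_{a,b}\le|S_l-S_a|+\max(R_{a,l-1},R_{l,b}),
$$

and (3.3) follows because $1+7\cdot2^{1/q-1/2}\le7$.

By (3.3), $\|R_{a,\infty}\|_q\le q\epsilon_a$ for all $q\ge4$, where $\epsilon_a\to0$. Thus $S_k$ converges almost surely to a finite $S_\infty$. Expanding the exponential also shows that, for each $p>0$, we have $\mathbb E\exp(pR_{a,\infty})<\infty$ when $a$ is large. Since

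$$
\max_{k\le a}S_k\le\tfrac12\sum_{l\le a}(y_l^2+\Sigma_{ll}),
$$

the variable $S^*=\sup_{k\ge0}S_k$ satisfies $\mathbb Ee^{pS^*}<\infty$ for all $p>0$, with $x$ fixed. In the second case, these conclusions hold for $\mu$-almost every $x$ by Fubini's theorem. We now fix such an $x$.

Let $w_k=s\lambda_k/(1+s\lambda_k)$. Gaussian integration gives

$$
\mathbb E(e^{-sV}\mid\mathcal P)=\prod_k(1+s\lambda_k)^{-1/2}\exp\big(-\tfrac12w_k(U_k-y_k)^2\big).
$$

Consequently $L_s=e^{G_s}/\mathbb Ee^{G_s}$, where

$$
G_s=\sum_kw_k(S_k-S_{k-1})=\sum_k(w_k-w_{k+1})S_k .
$$

The last weights are nonnegative. As $s\to\infty$, each of them tends to zero, and their sum $w_1\le1$ tends to one. Hence $G_s\le S^*$ and $G_s\to S_\infty$. The first series converges in $L^1$, so $\mathbb EG_s=0$ and $\mathbb Ee^{G_s}\ge1$. It follows that $L_s\le e^{S^*}$ and, by dominated convergence, that $L_s\to e^{S_\infty}/\mathbb Ee^{S_\infty}$. □

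**Lemma 5.** *As $u\to0$, $Z(x,u)\to L_\infty$ almost surely. Moreover, $\sup_uZ(x,u)\le c_x(1+\sup_sL_s)$ for a nonrandom constant $c_x$.*

**Proof of Lemma 5.** Consider the probability densities

$$
q_s(v)=\frac{e^{-v}\,\mathbb P(sV\le v)}{\mathbb Ee^{-sV}},\qquad\tilde q_s(v)=\frac{e^{-v}\,\mathbb P(sV\le v\mid\mathcal P)}{\mathbb E(e^{-sV}\mid\mathcal P)},\qquad v>0 .
$$

They satisfy

$$
Z\big(x,\sqrt{2v/s}\big)=L_s\,\tilde q_s(v)/q_s(v). \tag{3.4}
$$

We show that both obey the same local limit theorem.

Define $\lambda_k',y_k',w_k'$ as in Lemma 4, with $C$ in place of $C_0$, and put $a_k=(1-w_k')y_k'^2$. For $\operatorname{Re}t<1$,

$$
\int e^{tv}q_s(v)\,dv=\frac{\mathbb Ee^{-s(1-t)V}}{(1-t)\,\mathbb Ee^{-sV}}=\frac1{1-t}\prod_k(1-tw_k')^{-1/2}\exp\Big(\frac{tw_k'a_k}{2(1-tw_k')}\Big). \tag{3.5}
$$

The same product formula holds for $\tilde q_s$, with $w_k$ and $(1-w_k)(U_k-y_k)^2$ in place of $w_k'$ and $a_k$. For real $t<1$, the transform of $\tilde q_s$ equals $L_{s(1-t)}/L_s$ times that of $q_s$.

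By (3.5), the cumulants of $q_s$ are

$$
\kappa_l=(l-1)!\,\Big(1+\tfrac12\sum_k(w_k')^l(1+la_k)\Big).
$$

In particular $\kappa_l\le l!\,\kappa_2$ for $l\ge2$. Moreover, $\kappa_1/s$ decreases continuously from $\infty$ to $0$ as $s$ runs over $(0,\infty)$.

Let $d_s=\sum_k(w_k')^2$. It tends to infinity because the dimension is infinite. The averages $k^{-1}\sum_{l\le k}y_l'^2$ are bounded for $x\in\mathcal H$, and also for $\mu$-almost every $x$ by the strong law of large numbers. As $w_k'$ is nonincreasing in $k$, Abel summation gives

$$
d_s/2\le\kappa_2\le1+c_xd_s. \tag{3.6}
$$

Center both densities at $\kappa_1$ and rescale them by $\sqrt{\kappa_2}$. For fixed real $t$ and large $s$, the cumulant generating function of the first differs from $t^2/2$ by at most $\sum_{l\ge3}|t|^l\kappa_2^{1-l/2}$, which tends to zero. By Lemma 4, almost surely $L_{s(1-t/\sqrt{\kappa_2})}/L_s\to1$ for all $t$. Thus both standardized laws converge weakly to $\mathcal N(0,1)$, the second one almost surely.

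For purely imaginary $t$, the exponential factors in (3.5) have modulus at most one. We also have $1+\theta^2w^2\ge(1+\theta^2)^{w^2}$ for $w\in[0,1]$, and $w_k\ge(1-\rho_1^2)w_k'$ by the min–max principle. In view of (3.6), for large $s$ both characteristic functions are bounded by $(1+\theta^2)^{-c\kappa_2}$, with $c>0$ nonrandom. After standardization, and once $c\kappa_2\ge1$, the bound becomes

$$
(1+\theta^2/\kappa_2)^{-c\kappa_2}\le(1+c\theta^2)^{-1}.
$$

Fourier inversion and dominated convergence now show that $\sqrt{\kappa_2}\,q_s(\kappa_1)$ and, almost surely, $\sqrt{\kappa_2}\,\tilde q_s(\kappa_1)$ tend to $(2\pi)^{-1/2}$. They also show that $\tilde q_s(\kappa_1)/q_s(\kappa_1)$ is bounded by a nonrandom constant for $s$ beyond a nonrandom threshold.

Take $v=\kappa_1$ in (3.4). Every radius has the form $\sqrt{2\kappa_1/s}$, so we obtain the limit, as well as the bound for all $u$ below a nonrandom $u_0$. For $u\ge u_0$, we have $Z(x,u)\le1/F_x(u_0)$. □

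**Proof of Proposition 1.** Bessel's inequality gives $b\in\ell^2$. Fix $J$, and write $\xi$ and $\eta$ for the vectors of the first $J$ canonical variables. Let $\nu$ be the law of $\xi$ given $X\in A$, and set

$$
\nu^*=\bigotimes_{j\le J}\mathcal N(b_j,1-\rho_j^2),\qquad w=\log\frac{d\nu}{d\nu^*},\qquad\theta_j=\frac{\rho_j}{1-\rho_j^2}.
$$

Given $X$, the $\xi_j$ are independent with laws $\mathcal N(\rho_j\eta_j,1-\rho_j^2)$. Hence $w(y)$ is the sum of an affine function and of

$$
\log\mathbb E\Big[\exp\Big(\sum_{j\le J}\big(\theta_jy_j\eta_j-\tfrac12\theta_j\rho_j\eta_j^2\big)\Big)\,\Big|\,X\in A\Big].
$$

Differentiating twice and using Bayes' formula, we get $\nabla^2w(y)=\Theta\,\Gamma(y)\,\Theta$. Here $\Theta=\operatorname{diag}(\theta_j)$, and $\Gamma(y)$ is the covariance matrix of $\eta$ given $\xi=y$ and $X\in A$.

Given $\xi=y$ alone, the pair $(\eta,X)$ is Gaussian and $\eta$ has covariance $\operatorname{diag}(1-\rho_j^2)$. Lemma 1 therefore yields

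$$
0\le\nabla^2w\le\Lambda:=\operatorname{diag}\Big(\frac{\rho_j^2}{1-\rho_j^2}\Big). \tag{3.7}
$$

Next, $\int\nabla w\,d\nu=0$. Indeed, the gradient of the Lebesgue density of $\nu$ integrates to zero, and $\nu$ has the same mean as $\nu^*$.

Let $D$ denote relative entropy. Apply the logarithmic Sobolev inequality for $\nu^*$, whose covariance is at most the identity. Then apply Lemma 1 to each $\partial_jw(\xi)$, and finally use (3.7). We obtain

$$
2D(\nu\,\|\,\nu^*)\le\int|\nabla w|^2d\nu\le\int\operatorname{tr}\big[(\nabla^2w)^2\big]d\nu\le\int\operatorname{tr}\big[\Lambda\nabla^2w\big]d\nu=\sum_{j\le J}\frac{\rho_j^4}{(1-\rho_j^2)^3}\int\Gamma_{jj}\,d\nu .
$$

By the law of total variance, $\int\Gamma_{jj}\,d\nu\le\operatorname{Var}(\eta_j\mid X\in A)$.

Let $Z_A=\mathbb P(X\in A\mid\mathcal P)/\mu(A)$. The densities of $\nu$ and $\nu^*$ with respect to the law of $\xi$ are $\mathbb E(Z_A\mid\xi)$ and $\mathbb E(z_b\mid\xi)$. By Pinsker's inequality, their squared $L^1$ distance is at most the right side of (2.3). The kernel of $T$ is independent of $(X,(\xi_j)_j)$, so $Z_A$ is measurable with respect to $(\xi_j)_j$. Martingale convergence as $J\to\infty$ gives (2.3). □

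**Proof of Theorem 1.** We begin with the negative statements. If $\xi$ is measurable with respect to a $\sigma$-field $\mathcal A$ and (3.1) holds, then

$$
\mathbb E\min\Big(\frac{\mathbb P(X\in B(x,u)\mid\mathcal A)}{F_x(u)},1\Big)\le\mathbb P(\xi\in S)+\mathbb P(\xi\notin S\mid X\in B(x,u))\le2\varepsilon. \tag{3.8}
$$

The singular value decomposition of $T$ on any finite dimensional subspace of $\mathbb L_{-m}$ provides a canonical system. If $\rho_1=1$, we can make $\tau_1$ arbitrarily close to one.

If $\sum\rho_j^p=\infty$, we can make $s_p$ arbitrarily large. When $\inf_j\rho_j>0$, this follows from the definition of $\rho_j$. Otherwise $T$ is compact, and we take its leading singular vectors. Lemma 3 and (3.8) now give (i) and the second assertion of (iii).

Assume (C4), and let $b(x,u)=(\rho_j\bar\eta_j(x,u))_j$. Proposition 1, Lemma 2(i) and dominated convergence give

$$
\sup_x\|Z(x,u)-z_{b(x,u)}\|_1\to0 .
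$$

Whenever $z(x)$ is defined, Pinsker's inequality also gives

$$
\|z_{b(x,u)}-z(x)\|_1^2\le\frac1{1-\rho_1^2}\sum_j\rho_j^2\big(\bar\eta_j(x,u)-\eta_j(x)\big)^2. \tag{3.9}
$$

If $x\in\mathcal H$, each term of this sum tends to zero by Lemma 2(ii). The functional $g\mapsto\bar g(x,u)-g(x)$ has norm at most $2|x|_{\mathcal H}$, so the sum over $j\ge J$ is at most $4\rho_J^2|x|_{\mathcal H}^2$. This proves (ii).

Under (C2), the $\mu$-integral of the $j$th term is at most $4\rho_j^2$ and tends to zero, by Lemma 2(iii). This proves the first assertion of (iii).

Part (iv) follows from Lemmas 4 and 5, the limit being identified by (ii) and (iii). □

**Proof of Theorem 2.** (i) The conditions of Lemma 3 are strict inequalities. By approximation, the canonical systems used above may thus be taken in the closed span of finitely many past observations. After a shift by $i$, they are $\mathcal F_{i-1}$-measurable for all large $i$. Put

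$$
a_i(x)=\liminf_{k\to\infty}\mathbb E\min(Z_i(1/k),1).
$$

If (C4) fails, then (3.8) gives $a_i(x)\to0$ for every $x$. If (C2) fails, then (3.8) and Fatou's lemma give $\int a_i\,d\mu\to0$. Hence $\liminf_nn^{-1}\sum_{i\le n}a_i(x)=0$, for every $x$ in the first case and for $\mu$-almost every $x$ in the second.

Suppose that (A2) holds at such a point. By (a), $a_i(x)=\mathbb E\min(z_i,1)$. Fatou's lemma then shows that $\liminf_nn^{-1}\sum_{i\le n}\min(z_i,1)=0$ almost surely. For $z\ge0$ and $L\ge1$, we have $z\le L\min(z,1)+z^2/L$. Therefore (c) implies

$$
1\le L^{-1}\lim_nn^{-1}\sum_{i\le n}z_i^2
$$

for every $L\ge1$. This contradicts the finiteness of the limit.

(ii) Only sufficiency remains. Take $x$ as in Theorem 1(iv), and let $\mathcal B_i=\sigma(X_k,\,-i<k<0)$. These $\sigma$-fields increase to $\mathcal P_{-1}$. Since there is no feedback,

$$
Z_i(u)=\mathbb E(Z(x,u)\mid\mathcal B_i)\circ\vartheta^i .
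$$

Set $z_i=\mathbb E(z(x)\mid\mathcal B_i)\circ\vartheta^i$ and $D_\gamma=\sup_{u<\gamma}|Z(x,u)-z(x)|$. By Theorem 1(iv), $D_\gamma\downarrow0$ almost surely and in $L^2$ as $\gamma\downarrow0$. Right continuity allows us to restrict suprema to rational radii, so that

$$
\sup_{u<\gamma}|Z_i(u)-z_i|\le\mathbb E(D_\gamma\mid\mathcal B_i)\circ\vartheta^i .
$$

This proves (a).

Maker's ergodic theorem [19] states that $n^{-1}\sum_{i\le n}\varphi_i\circ\vartheta^i\to\mathbb E\varphi$ almost surely whenever $\varphi_i\to\varphi$ almost surely and $\sup_i|\varphi_i|$ is integrable. By martingale convergence and Doob's inequality, it applies to $\mathbb E(z(x)\mid\mathcal B_i)^j$ and to $\mathbb E(D_\gamma\mid\mathcal B_i)^j$, for $j=1,2$. The first choice gives (c). The second bounds the upper limit in (b) by $\mathbb ED_\gamma^j$, which tends to zero with $\gamma$. □

**Proof of Theorem 3.** For $j=1,2$, condition (A1) provides a finite measure $\pi_j$ on $(0,1]$ such that

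$$
\Delta_i^j=\int\mathbf 1\{X_i\in B(x,th)\}\,\pi_j(dt).
$$

We also have $K(1)^jF_x(h)\le\mathbb E\Delta_1^j\le K(0)^jF_x(h)$. It follows that

$$
\Big\|\frac{\mathbb E(\Delta_0^j\mid\mathcal P_{-m})}{\mathbb E\Delta_0^j}-z(x)\Big\|_1\le\epsilon_n(x):=K(1)^{-j}\int\|Z(x,th)-z(x)\|_1\,\pi_j(dt).
$$

The variables $\Delta_i^j-\mathbb E(\Delta_i^j\mid\mathcal P_{i-m})$ have variance $O(F_x(h))$. They are orthogonal when their indices differ by at least $m$. Hence

$$
\mathbb E\Big|\frac{\sum_{i\le n}\Delta_i^j}{n\,\mathbb E\Delta_1^j}-1\Big|\le c\sqrt{\frac m{nF_x(h)}}+\epsilon_n(x)+\mathbb E\Big|\frac1n\sum_{i\le n}z(x)\circ\vartheta^i-1\Big|. \tag{3.10}
$$

In cases (a) and (b), Theorem 1 gives $\epsilon_n(x)\to0$. The last term tends to zero by the ergodic theorem. Taking $K=\mathbf 1_{[0,1]}$ gives the first part of (2.4).

The variables $e_i\Delta_i/(n\mathbb E\Delta_1^2)^{1/2}$ are martingale differences with respect to $(\mathcal G_i)$. By (A3), (A4) and (3.10), the sum of their conditional variances is

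$$
\frac{\sum_{i\le n}W_2(X_i)\Delta_i^2}{n\,\mathbb E\Delta_1^2}\xrightarrow{\ \mathbb P\ }W_2(x).
$$

The sum of their absolute moments of order $2+\delta$ is $O((nF_x(h))^{-\delta/2})$. By the martingale central limit theorem [13, Corollary 3.1], their sum converges in law to $\mathcal N(0,W_2(x))$. Since $\hat r_n-\bar r_n=\sum e_i\Delta_i/\sum\Delta_i$, the second part of (2.4) follows from (3.10) with $j=1$.

Under (C2) with an arbitrary norm, Theorem 1(iii) gives $\int\epsilon_n\,d\mu\to0$. Every subsequence thus has a further subsequence along which the preceding argument applies at $\mu$-almost every $x$. This proves the convergence in measure. □

**Proof of Corollary 1.** Let $p=1+\delta/2\in(1,2]$. Burkholder's inequality and (A4) give

$$
\mathbb E\Big|\sum_{i\le n}(e_i^2-W_2(X_i))\Delta_i\Big|^p=O(nF_x(h)).
$$

Together with (3.10), this shows that $\sum e_i^2\Delta_i/\sum\Delta_i\to W_2(x)$ in probability. By (2.4) and the continuity of $r$, the maximum of $|r(X_i)-\hat r_n(x)|$ over the indices with $\Delta_i>0$ tends to zero in probability. Hence $W_{2,n}\to W_2(x)$ in probability.

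Finally, $|\bar r_n(x)-r(x)|\le ch^\beta=o((nF_x(h))^{-1/2})$. We conclude by (2.4), (3.10) and Slutsky's lemma. □

**Proof of Theorem 4.** Split the positive integers into consecutive finite blocks $I_l$, $l\ge1$. In case (i) require $\sum_{j\in I_l}\varrho_j^4>18l$, and in case (ii) require $\sum_{j\in I_l}\varrho_j^2>64l$.

Let $(\xi_{ij})_{i\in\mathbb Z}$, $j\ge1$, be independent stationary Gaussian AR(1) sequences of mean zero and variance one. For $j\in I_l$, their coefficient is a number $\alpha_l\in(0,1)$ to be chosen. Let the $\zeta_{ij}$ be independent standard normal variables, independent of these sequences. With $(k_j)$ an orthonormal basis of $\mathcal H$, define

$$
\eta_{ij}=\varrho_j\xi_{ij}+\sqrt{1-\varrho_j^2}\,\zeta_{ij},\qquad X_i=\sum_j\eta_{ij}k_j .
$$

The series converges almost surely in $\mathcal E$ and has law $\mu$, and $(\eta_{0j})_j$ is an orthonormal basis of $\mathbb L_0$. The sequence $(X_i)$ is stationary and Gaussian. It is ergodic, being a factor of a product of mixing shifts.

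Each space $\mathbb L_{-m}$ is contained in the closed span of all the $\xi_{ij}$ and of the $\zeta_{ij}$ with $i<0$. The projection of $\eta_{0j}$ on this span is $\varrho_j\xi_{0j}$. Therefore $\rho_j\le\varrho_j$ at every lag.

Write $\xi_i^{(l)}=(\xi_{ij})_{j\in I_l}$. Then $\xi_0^{(l)}$ is a canonical system with $\tau_j=\varrho_j$, and the law of $(X_0,\xi_0^{(l)})$ does not depend on the autoregressive coefficients. Lemma 3 with $\varepsilon=1/l$ provides constants $\gamma_l$ and $u_l$. Choose $n_1<n_2<\cdots$ such that $h_n\le u_l$ for $n\ge n_l$. Then choose $\alpha_l$ so close to one that

$$
\mathbb P\Big(\max_{1\le i\le n_{l+1}}|\xi_i^{(l)}-\xi_0^{(l)}|>\gamma_l\Big)\le1/l .
$$

Let $n_l\le n<n_{l+1}$ and $u\le h_n$, and let $x$ be a point for which a set $S$ as in (3.1) exists. Outside an event of probability at most $2/l$, we have $\operatorname{dist}(\xi_0^{(l)},S)>\gamma_l$ and $|\xi_i^{(l)}-\xi_0^{(l)}|\le\gamma_l$ for $1\le i\le n$. None of these $\xi_i^{(l)}$ then belongs to $S$. By stationarity,

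$$
\mathbb E\min\Big(\frac{N_n(x,u)}{nF_x(u)},1\Big)\le\frac2l+\mathbb P\big(\xi_0^{(l)}\notin S\mid X_0\in B(x,u)\big)\le\frac3l .
$$

In case (i) this holds for every $x$. In case (ii), with $u=h_n$, it holds outside a set of $\mu$-measure at most $1/l$. Both assertions follow. □

**Proof of Corollary 2.** Here $r=0$. Given the design, and when $N_n=N_n(x,h_n)>0$, the estimator is centered normal with variance $\sum\Delta_i^2/(\sum\Delta_i)^2\ge1/N_n$. The probability in the statement is thus at most

$$
\mathbb E\min\Big(1,\ t\sqrt{N_n/(nF_x(h_n))}\Big),
$$

which tends to zero by (2.5).

Let $\omega_n$ denote the left side of (2.5). The function $F_x$ is positive and log-concave on $(0,\infty)$, hence continuous, and $F_x(0+)=0$. We may therefore choose $u_n\le h_n$ such that

$$
nF_x(u_n)=\min\big(nF_x(h_n),\ \omega_n^{-1/2}\big)\to\infty .
$$

For large $n$, (2.5) then gives $\mathbb P(N_n(x,u_n)\ge1)\le nF_x(u_n)\,\omega_n\le\omega_n^{1/2}\to0$. □
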